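# Superstatistics reproduces the Berry–Robnik spacing distribution exactly

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Gaussian orthogonal and unitary ensembles with a fluctuating inverse variance, at the centre of the spectrum and in the limit of large matrices. For every regular fraction, we prove that exactly one inverse-variance distribution yields the Berry–Robnik spacing distribution with one chaotic component of the same symmetry. No Wigner surmise is used. The proof rests on a property of the Gaudin–Mehta laws for β = 1 and 2: their complex moments, divided by those of the Poisson spacing law, form an entire function whose zeros are real and at least one unit apart. It also follows that the superstatistical unitary ensemble reproduces the exact orthogonal spacing law, and the orthogonal Berry–Robnik laws with any finite number of chaotic components. The results concern nearest-neighbor spacings, not higher correlations.

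*Keywords*: Superstatistics, Mixed systems, Berry–Robnik distribution, Gaudin–Mehta distribution, Mellin transform.

## 1. Introduction

The levels of chaotic quantum systems are expected to follow random matrix theory [1], and those of generic integrable systems to follow Poisson statistics [2]. For a mixed phase space, the standard semiclassical prediction is due to Berry and Robnik [3]. They superpose an independent Poisson sequence and one random-matrix sequence for each chaotic region.

Abul-Magd [4] proposed a basis-invariant alternative, based on the superstatistics of Beck and Cohen [5]. It consists of a single Gaussian ensemble whose inverse variance is random. Related ensembles appear in [6]. Working with 2×2 matrices and four parameter distributions, he found that the spacing distribution stops short of the Poisson law, and concluded that the approach covers only the beginning of the transition. Later work compared superstatistical surmises numerically with the Berry–Robnik law [7], and suggested the semi-Poisson law as the limit of their validity [8].

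The present paper shows that, for the spacing distribution at infinite matrix size, superstatistics follows the Berry–Robnik curve exactly and over its whole length. This is a deconvolution problem whose kernel is the exact Gaudin–Mehta law [9], and the difficulty is to show that the solution is positive.

The Gaudin–Mehta laws have Painlevé representations [10] and known large-gap asymptotics [11]. The generating functions of the associated level counts have real zeros [12]. What is needed here is different, namely the location of all complex zeros of the Mellin transform. We are not aware of earlier work on these zeros.

Two ingredients come from elsewhere. Lemma 2 is a variant of the representations of Dyson and Ehrhardt [11], obtained from an identity of Basor and Ehrhardt [13]. The passage from a ratio of Mellin transforms to a subordinator follows Lamperti, and Bertoin and Yor [14].

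## 2. Superstatistics at large N

Let β = 1 for real symmetric and β = 2 for complex Hermitian $N\times N$ matrices. The ensemble of [4] is

$$P(\mathbf H)=\int Z(\eta)^{-1}\exp(-\eta\,\mathrm{Tr}\,\mathbf H^2)\,f(d\eta).$$

We write $\eta=\pi^2\beta R^2/4N$, where the law of $R>0$ does not depend on $N$. Given $R$, the limiting level density at the origin is $R$. Angular brackets denote expectations.

Let $E_\beta(s)$ be the bulk probability that an interval of length $s$ is empty in the Gaussian ensemble of unit density. The Gaudin–Mehta spacing density is $p_\beta=E_\beta''$. By dominated convergence, the superstatistical gap probability of $[0,s]$ tends to $\langle E_\beta(Rs)\rangle$.

When $\langle R\rangle=1$, the spacing density of the limiting spectrum is the second derivative, $\langle R^2p_\beta(Rs)\rangle$. Averaging the normalized densities $Rp_\beta(Rs)$ instead, as in [4], gives the same result after the law of $R$ is size-biased.

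The Berry–Robnik gap probability with regular fraction $\rho$ is $e^{-\rho s}E_\beta((1-\rho)s)$. Define

$$M_\beta(z)=\int_0^\infty s^{z-1}E_\beta(s)\,ds,\qquad A_\beta(z)=\frac{M_\beta(z)}{\Gamma(z)}.$$

**Theorem 1.** *Let β = 1 or 2 and $0\le\rho\le1$. There is a positive random variable $R$, unique in law, such that*

$$\langle E_\beta(Rs)\rangle=e^{-\rho s}E_\beta((1-\rho)s)\qquad(s\ge0).\tag{1}$$

*It has $\langle R\rangle=1$, and $\langle R^2\rangle=\infty$ if $\rho>0$.*

*The function $\phi(z)=M_\beta(z+1)/M_\beta(z)$ is the Laplace exponent of a subordinator $\xi$, that is, of an increasing Lévy process. For $\rho<1$ one may take*

$$R=(1-\rho)e^{\xi(T)},\qquad\text{where}\quad\int_0^Te^{\xi(t)}dt=\frac{\rho}{1-\rho}.\tag{2}$$

A spacing $S$ with density $p_\beta$ satisfies $\langle S^z\rangle=\Gamma(1+z)A_\beta(z-1)$. We therefore call $A_\beta$ the moment function.

**Theorem 2.** *For β = 1 and 2, $A_\beta$ is entire and all its zeros $-\zeta_1>-\zeta_2>\cdots$ are real, negative and simple. They satisfy $\zeta_{n+1}\ge\zeta_n+1$.*

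- *For β = 2, the first four $\zeta_n$ are $2,3,5,7$, and $2n-1<\zeta_n<2n$ for $n\ge5$.*
- *For β = 1, the first two are $2,4$, and $\zeta_n>2n$ for $n\ge3$.*

**Theorem 3.** *Let $\rho_0,\dots,\rho_m\ge0$ have sum one. There is a positive random variable $R$ of mean one such that*

$$\langle E_2(Rs)\rangle=e^{-\rho_0s}\prod_{j=1}^mE_1(\rho_js).$$

*In particular, the exact orthogonal spacing law is a scale mixture of the exact unitary one.*

## 3. Gap probability

Let $D_\pm(x)=\det(I-K_\pm)$ on $L^2(0,x)$, where

$$K_+(t,t')=\frac2\pi\int_0^1\cos kt\,\cos kt'\,dk$$

and $K_-$ has sines in place of cosines. We use the classical formulas [9]

$$E_1(s)=D_+(\pi s/2),\qquad E_2(s)=D_+(\pi s/2)\,D_-(\pi s/2).$$

The second is the sine-kernel determinant on an interval of length $s$. Both functions are entire and have Gaussian decay on the positive axis.

Write $E_\beta=\sum e_ks^k$. Then

$$M_\beta(z)=\sum_k\frac{e_k}{z+k}+\int_1^\infty s^{z-1}E_\beta(s)\,ds.$$

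Hence $A_\beta$ is entire of order at most one, and

$$A_\beta(-k)=(-1)^kk!\,e_k.\tag{3}$$

*3.1. Taylor coefficients*

**Lemma 1.** *(a) For β = 2, $e_2=e_3=e_5=e_7=0$. All other coefficients are nonzero; $e_{2m}$ has sign $(-1)^m$ and $e_{2m+1}$ has sign $(-1)^{m+1}$.*

*(b) For β = 1, $e_2=e_4=0$. The coefficients $e_{2m+1}$ with $2m+1\le13$, and $e_{2m}$ with $6\le2m\le26$, are nonzero and have sign $(-1)^{m+1}$.*

*Proof.* (a) By Andréief's identity, the $n$th term of the Fredholm series is

$$\frac{(-s)^n}{(n!)^2}\int_{[0,1]^n}\int_{[-1/2,1/2]^n}\left|\det[e^{2\pi isk_lt_j}]\right|^2dk\,dt.$$

The Harish-Chandra–Itzykson–Zuber formula [15] gives

$$\det[e^{uk_lt_j}]=c_nu^{n(n-1)/2}\Delta(k)\Delta(t)\int_{U(n)}e^{u\,\mathrm{Tr}(kUtU^*)}dU,$$

where $\Delta$ is the Vandermonde determinant. The $n$th term is therefore $(-1)^nC_ns^{n^2}\langle\cos s\Theta_n\rangle$, with $C_n>0$ and $\Theta_n$ a bounded real random variable. This variable vanishes for $n=1$ and is not identically zero for $n\ge2$.

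Since $\lfloor n^2/2\rfloor$ is even, every contribution has the stated sign. The terms $n=2$ and $n=3$ contribute to all even powers from 4 and all odd powers from 9.

(b) Expand the cosines and use the Cauchy–Binet and Andréief identities. The $n$th term of $D_+(x)$ becomes

$$\left(-\frac{2x}{\pi}\right)^n\sum_{I,J}\frac{(-x^2)^{\Sigma I+\Sigma J}}{\prod_{i\in I}(2i)!\prod_{j\in J}(2j)!}\left(\det\left[\frac1{2i+2j+1}\right]_{I\times J}\right)^2.\tag{4}$$

Here $I,J$ are $n$-element sets of non-negative integers, and the Cauchy determinants are nonzero. The powers in (4) have the parity of $n$ and start at $n(2n-1)=1,6,15,28,\dots$. In the stated ranges only $n=1$ or $n=2$ contributes. ∎

*3.2. Laplace representation*

**Lemma 2.** *We have $D_\pm(x)=e^{-x^2/4\mp x/2}G_\pm(x)$, where $G_+$, $G_-$ and $G_++8xG_+'$ are Laplace transforms of probability measures on $[0,\infty)$.*

*Proof.* Consider $N$ points $\theta_j\in(0,\pi)$ with density proportional to $\Delta(\cos\theta)^2\prod(1\pm\cos\theta_j)$. They form the determinantal process built from $\cos(j+\frac12)\theta$, respectively $\sin(j+\frac12)\theta$, for $0\le j<N$. In the variable $t=N\theta$ its kernel tends to $K_\pm$.

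In the variable $w=\sin^2(\theta/2)$ the weight is $((1-w)/w)^{\pm1/2}$. Fix $x>0$, put $u=\tanh^2(x/2N)$, and define

$$a_\varepsilon(\theta)=\left(\frac{w+\sinh^2(\varepsilon x/2N)}{w+\sinh^2(x/2N)}\right)^{1/2},\qquad0\le\varepsilon<1.$$

The substitution $w\mapsto u+(1-u)w$ shows that the probability that all $w_j>u$ equals $(1-u)^{N^2}\langle\prod a_0(\theta_j)^{\pm1}\rangle$.

In the variable $t$, the one-point density times $|a_\varepsilon^{\pm1}-1|$ is at most $C/(1+t^2)$, uniformly in $N$ and $\varepsilon$. For the lower sign this uses that the density is $O(t^2)$ at zero. Hadamard's inequality and dominated convergence in the Fredholm series give

$$D_\pm(x)=e^{-x^2/4}\lim_{\varepsilon\to0}\lim_{N\to\infty}\Big\langle\prod_ja_\varepsilon(\theta_j)^{\pm1}\Big\rangle.\tag{5}$$

Let $a=\exp\sum\ell_ne^{in\theta}$ be even, positive and real analytic. The average of $\prod a(\theta_j)$ is the Toeplitz±Hankel determinant $\det[\hat a_{j-k}\pm\hat a_{j+k+1}]_{j,k=0}^{N-1}$. By the identity of Basor and Ehrhardt [13], it equals

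$$\exp\Big(N\ell_0\pm\sum_{n>0\text{ odd}}\ell_n+\frac12\sum_{n>0}n\ell_n^2\Big)\det[\delta_{jk}\pm c_{j+k+1}]_{j,k\ge N},\tag{6}$$

where $c_n$ are the Fourier coefficients of $\exp\sum_{n>0}\ell_n(e^{-in\theta}-e^{in\theta})$.

Take $a=a_\varepsilon^{\pm1}$ with $\varepsilon>0$, and put $q=e^{-x/N}$, $p=q^\varepsilon$. Then $N\ell_0=\mp(1-\varepsilon)x/2$ and $\ell_n=\pm(q^n-p^n)/2n$. The exponential in (6) tends to

$$e^{\mp(1-\varepsilon)x/2}\left(\varepsilon(1+\varepsilon)^2/4\right)^{1/8}.$$

Moving the Fourier contour to the cut $[1/p,1/q]$ gives, for $n\ge1$,

$$\pm c_n=\frac1\pi\int_q^py^{n-1}\left(\frac{(1-py)(y-q)}{(1-qy)(p-y)}\right)^{\pm1/2}dy.$$

The last determinant in (6) is thus the Fredholm determinant of the kernel $(yy')^N/\pi(1-yy')$ with this weight. Substitute $y=e^{-x\kappa/N}$ and use dominated convergence again. We obtain $G_\pm=\lim_{\varepsilon\to0}G_\pm^\varepsilon$, where

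$$G_\pm^\varepsilon(x)=\left(\frac\varepsilon4\right)^{1/8}\sum_{n\ge0}\frac1{n!\,\pi^n}\int_{(\varepsilon,1)^n}\det\left[\frac1{\kappa_i+\kappa_j}\right]\prod_ie^{-2x\kappa_i}\omega_\varepsilon(\kappa_i)^{\pm1}d\kappa_i,$$

$$\omega_\varepsilon(\kappa)=\left(\frac{\kappa+\varepsilon}{\kappa-\varepsilon}\cdot\frac{1-\kappa}{1+\kappa}\right)^{1/2}.$$

The Cauchy determinants are non-negative. Hence $G_\pm$ are limits of completely monotone functions, and are completely monotone.

For $0<c<1$ we have $\omega_{c\varepsilon}(c\kappa)\ge\omega_\varepsilon(\kappa)$. The Cauchy determinant times $\prod d\kappa_i$ is invariant under dilations. Therefore $G_+^{c\varepsilon}(x)-c^{1/8}G_+^\varepsilon(cx)$ is completely monotone. Let $\varepsilon\to0$, divide by $(1-c)/8$, and let $c\to1$. This shows that $G_++8xG_+'$ is completely monotone.

All three functions equal one at zero, so Bernstein's theorem finishes the proof. ∎

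## 4. Zeros of the moment function

This section proves Theorem 2. We use the following elementary fact twice. Consider a convergent sum $r_\infty+\sum r_n/(z+\nu_n)$ with $r_\infty\ge0$, $r_n>0$ and $\nu_n\uparrow\infty$. It has exactly one simple zero between consecutive poles, and no other complex zeros.

*4.1. Unitary ensemble*

Put $c=\pi^2/8$. By Lemma 2, $g(u)=e^{cu}E_2(\sqrt u)$ is bounded and analytic in the plane cut along the negative axis. It is continuous up to the cut and positive for $u>0$. By Lemma 1(a),

$$\mathrm{Im}\,g(-v+i0)=-e^{-cv}\sum_{k\text{ odd}}|e_k|v^{k/2}\le0.$$

The maximum principle gives $\mathrm{Im}\,g\le0$ in the upper half-plane. So $g$ is a Stieltjes function [16]:

$$g(u)=r_\infty+\frac1\pi\int_0^\infty\frac{|\mathrm{Im}\,g(-v+i0)|}{u+v}\,dv,\qquad r_\infty\ge0.$$

Multiply by $\frac12u^{z/2-1}e^{-cu}$ and integrate the positive terms one by one. This gives

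$$M_2(z)=\tfrac12c^{-z/2}\Gamma(z/2)L(z),\qquad L(z)=r_\infty+\sum_{k\text{ odd}}\frac{r_k}{z+k},\tag{7}$$

with $r_k=\frac2\pi|e_k|\Gamma(1+k/2)c^{-k/2}$. The poles of $L$ are $-1,-9,-11,-13,\dots$.

Taking residues in (7) gives $(-1)^me_{2m}=c^mL(-2m)/m!$. Hence $L(-2)=0$, and $L(-2m)>0$ for $m\ge2$. Since $L(-x)$ increases between poles, its remaining zeros lie one in each interval $2m-1<x<2m$, $m\ge5$.

Up to a zero-free factor, $A_2(z)=L(z)/\Gamma((z+1)/2)$. The gamma function cancels the poles of $L$ and adds the zeros $-3,-5,-7$. This proves Theorem 2 for β = 2.

*4.2. Orthogonal ensemble: comparison with Hermite functions*

Put $b=1/\sqrt2$. By Lemma 2, there is a random variable $V\ge0$ such that $G_++8xG_+'=\langle e^{-\sigma V}\rangle$ at $x=\sqrt2\sigma$. Solving this equation for the bounded function $G_+$ gives

$$D_+(\sqrt2\sigma)=e^{-\sigma^2/2}\langle e^{-\sigma X}\rangle,\qquad X=b+U^8V,\tag{8}$$

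with $U$ uniform on $(0,1)$ and independent of $V$. Since $D_+$ is entire, $X$ has all exponential moments and (8) holds for all $\sigma$.

**Lemma 3.** *$\langle V\rangle<1.74$ and $\langle e^{0.35X^2}\rangle<2.52$.*

*Proof.* From $D_+'(0)=-2/\pi$ we get $\langle V\rangle=9(2\sqrt2/\pi-b)<1.74$.

Let $1\ge\kappa_0\ge\kappa_1\ge\dots\ge0$ be the eigenvalues of $K_+$ on $(0,x)$. By the parity in (4), $D_+(-x)=\prod(1+\kappa_j)$. Therefore

$$\tfrac12\big(D_+(x)+D_+(-x)\big)\le\prod_{j\ge1}(1+\kappa_j)\le\exp(\mathrm{Tr}\,K_+-\kappa_0).$$

Testing $K_+$ on the constant function gives

$$\mathrm{Tr}\,K_+-\kappa_0\le\frac2\pi\int_0^xv(y)\,dy,\qquad v(y)=\mathrm{Var}(\cos yU).$$

For $y\le\pi$, the Poincaré inequality gives $v(y)\le y(2y-\sin2y)/4\pi^2\le y/2\pi$. For $y\ge\pi$, we have $v(y)\le\frac12+\sin(2y)/4y\le y/2\pi$. So $\mathrm{Tr}\,K_+-\kappa_0\le x^2/2\pi^2$, and (8) yields

$$\langle\cosh\sigma X\rangle\le\exp\left[(1+2/\pi^2)\sigma^2/2\right].$$

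Average over a centred Gaussian $\sigma$ of variance $0.7$. The result is $\langle e^{0.35X^2}\rangle\le(0.3-1.4/\pi^2)^{-1/2}<2.52$. ∎

Define the Hermite function by

$$\psi_{-z}(x)=\frac1{\Gamma(z)}\int_0^\infty\sigma^{z-1}e^{-\sigma^2/2-x\sigma}d\sigma,$$

continued to an entire function of $z$. It satisfies

$$\psi_\lambda''=x\psi_\lambda'-\lambda\psi_\lambda,\qquad\psi_\lambda'=\lambda\psi_{\lambda-1}.$$

It grows at most polynomially as $x\to+\infty$, locally uniformly in $\lambda$. For non-negative integer $\lambda$ it is the monic Hermite polynomial. Put

$$a(\lambda)=\langle\psi_\lambda(X)\rangle,\qquad a_0(\lambda)=\psi_\lambda(b).$$

By (8), $A_1(z)=(2\sqrt2/\pi)^za(-z)$.

**Lemma 4.** *Let $\lambda=k^2$ with $k\ge4$, and let $W=\psi_\lambda+i\psi_\lambda'/k$. Then $|W(x)|\le|W(b)|e^{0.3x^2}$ for $x\ge b$, and*

$$Q:=\mathrm{Re}\,\frac{\langle W(X)\rangle}{W(b)}=\mathrm{Re}\,\frac{a(\lambda)+ik\,a(\lambda-1)}{a_0(\lambda)+ik\,a_0(\lambda-1)}>0.\tag{9}$$

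*Proof. Step 1: amplitude.* Put $y=e^{-x^2/4}\psi_\lambda$ and $t=x/2k$, so that $y''=(x^2/4-k^2-\frac12)y$. Define

$$J=\frac{y'^2}{k^2}+\Big(1+\frac1{2k^2}-t^2\Big)y^2,\qquad N_\pm^2=y^2+\Big(\frac{y'}k\pm ty\Big)^2.$$

Then $J'=-xy^2/2k^2\le0$, and

$$(1-t)N_\pm^2\le J\le(1+t+1/2k^2)N_\pm^2.$$

In particular $h:=J(b)^{1/2}\le1.06N_+(b)$. If $t\le7/8$, then, using $x\ge8t$,

$$N_\pm\le h(1-t)^{-1/2}\le he^{t/2+t^2}\le1.03he^{3.2t^2}\le1.03he^{x^2/20}.$$

For larger $t$, let $x_0=(4k^2+2)^{1/2}\le2k+1/2k$. The bound $J\le h^2$ gives $|y'|\le kh$ on $[b,x_0]$ and $|y|\le\sqrt2kh$ on $[b,2k]$. Beyond $x_0$, both $|y|$ and $|y'|$ decrease, because $y$ is the decaying solution. So $|y'|\le kh$ and $|y|\le(\sqrt2k+\frac12)h$ on all of $[b,\infty)$. If $t\ge7/8$, then $x\ge7$ and

$$N_\pm\le|y'|/k+(1+t^2)^{1/2}|y|\le h(1+1.2x)\le he^{x^2/20}.$$

An antiderivative of $W$ is

$$\widehat W=\frac{x\psi_\lambda-\psi_\lambda'}{k^2+1}+\frac{i\psi_\lambda}k.$$

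We have $|W|=e^{x^2/4}N_+$ and $k|\widehat W|\le e^{x^2/4}N_-$. Since $1.06\cdot1.03\,e^{-1/8}<1$,

$$\max\big(|W(x)|,\,k|\widehat W(x)|\big)\le|W(b)|\,\gamma(x),\qquad\gamma(x)=e^{0.3x^2}.\tag{10}$$

*Step 2: the law of $X$ near $b$.* Put $\delta=4/(3k)\le1/3$ and $F=\mathrm{Prob}(X-b\le\delta)$. On $(0,\infty)$, the variable $X-b=U^8V$ has the non-increasing density

$$m(r)=\tfrac18r^{-7/8}\langle V^{-1/8};V>r\rangle.$$

Thus $m(\delta)\le F/8\delta$. Given $V$ and the event $X-b\le\delta$, the variable $X-b$ has the law of $U^8\min(V,\delta)$. Its conditional second moment is therefore at most $\delta^2/17$.

Also $F=\langle\min(1,(\delta/V)^{1/8})\rangle$. The tangent to $(\delta/V)^{1/8}$ at $V=1.74$ is less than one at $V=0$, so it lies below this minimum. Lemma 3 gives

$$F\ge(\delta/1.74)^{1/8}\ge0.81\,(4/k)^{1/8}.\tag{11}$$

*Step 3: the contribution of $X\le b+\delta$.* The differential equation reads $W'=-ikW+ix\,\mathrm{Im}\,W$. Hence $|W|$ is non-decreasing and $|(\arg W)'|\le k+x/2$. On $[b,b+\delta]$,

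$$|\arg W(x)/W(b)|\le1.51\,(x-b)/\delta<\pi/2.$$

So $\mathrm{Re}\,W(x)/W(b)\ge1-1.15(x-b)^2/\delta^2$ there. This region contributes at least $(1-1.15/17)F\ge0.93F$ to $Q$.

*Step 4: the contribution of $X>b+\delta$.* Integrate by parts, apply (10), and integrate by parts back, using that $m$ is non-increasing. Lemma 3 removes the boundary terms at infinity. The modulus of this contribution is at most

$$\frac1k\Big[2\gamma(b+\delta)m(\delta)+\langle\gamma'(X);X>b+\delta\rangle\Big].$$

The first term, including the factor $1/k$, is at most $\frac3{16}\gamma(b+\frac13)F\le0.26F$. Since $\gamma'(x)\le1.16e^{0.35x^2}$ and $e^{0.35b^2}>1.19$, the expectation is at most $1.16(2.52-1.19F)$. Altogether,

$$kQ\ge(0.67k+1.38)F-2.93.$$

After (11) is inserted, the right side increases with $k\ge4$. At $k=4$ it exceeds $0.35$. ∎

*4.3. Orthogonal ensemble: counting the zeros*

We use standard Sturm–Liouville theory [17] for $-d^2/dx^2+x\,d/dx$ on $L^2((b,\infty),e^{-x^2/2}dx)$. Its Dirichlet eigenvalues $\lambda_1<\lambda_2<\cdots$ are the zeros of $a_0$, all simple. Its Neumann eigenvalues are $\mu_0=0$ and $\mu_n=\lambda_n+1$. The two spectra interlace strictly, so $\lambda_{n+1}>\lambda_n+1$.

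The integers $h_k=2^{k/2}a_0(k)$ obey $h_{k+1}=h_k-2kh_{k-1}$, with $h_0=h_1=1$. This recurrence, together with (3) and Lemma 1(b), gives the following signs. The blank entry is not needed.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $a_0(k)$ | + | + | − | − | + | + | + | − | − | + | + | − | − | + | + | − | − |
| $a(k)$ | + | + | 0 | − | 0 | + | + | − | − | + | + | − | − | + | + | | − |

A unit interval contains at most one $\lambda_n$. The first row therefore shows that $\lambda_7<15$ and $\lambda_8>16$. Define

$$(\nu_0,\dots,\nu_7)=(0,3,5,7,9,11,13,16),\qquad\nu_n=\mu_n\quad(n\ge8).$$

For $0\le\tau\le1$, let $a_\tau=(1-\tau)a_0+\tau a$. Then

$$(-1)^na_\tau(\nu_n)>0\qquad(n\ge0).\tag{12}$$

For $n\le7$ this is read from the table. For $n\ge8$ we have $a_0(\mu_n-1)=0$, so (9) says that $a(\mu_n)$ has the sign of $a_0(\mu_n)$, which is $(-1)^n$.

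*Reality of the zeros.* For $z>0$, the eigenfunction expansion of the Neumann Green function with one argument at $b$ reads

$$\frac{\psi_{-z}(x)}{z\,a_0(-z-1)}=\sum_{n\ge0}\frac{d_n}{z+\mu_n}\frac{\psi_{\mu_n}(x)}{\psi_{\mu_n}(b)},\qquad d_n>0,\quad\sum_n\frac{d_n}{1+\mu_n}<\infty.$$

For $n\ge8$ the last ratio is bounded by $e^{0.3x^2}$, by Lemma 4. Lemma 3 then allows us to average term by term. We average over $x$ equal to $b$ with probability $1-\tau$ and to $X$ otherwise.

Next multiply by $\prod_{n=1}^7(z+\mu_n)/(z+\nu_n)$, which tends to one at infinity, and expand each term in partial fractions. We obtain the absolutely convergent expansion

$$\frac{a_\tau(-z)}{B(z)}=\sum_{n\ge0}\frac{r_n}{z+\nu_n},\qquad B(z)=z\,a_0(-z-1)\prod_{n=1}^7\frac{z+\nu_n}{z+\mu_n}.$$

It extends to the complex plane by analytic continuation.

The function $B$ is entire and positive for $z>0$, and its zeros $-\nu_n$ are simple. Thus $B'(-\nu_n)$ has sign $(-1)^n$, and (12) gives $r_n>0$ for every $n$. Consequently $a_\tau$ has exactly one simple zero $\zeta_n(\tau)$ in each interval $(\nu_{n-1},\nu_n)$, and no other complex zeros.

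*Separation of the zeros.* At $\tau=1$, the table gives $\zeta_1=2$ and $\zeta_2=4$. It places $\zeta_3,\dots,\zeta_7$ in

$$(6,7),\quad(8,9),\quad(10,11),\quad(12,13),\quad(14,16).$$

These zeros are more than one unit apart.

For $n\ge7$, the difference $\zeta_{n+1}(\tau)-\zeta_n(\tau)$ is continuous in $\tau$ and exceeds one at $\tau=0$. If it ever equalled one, we would have $a_\tau(\lambda)=a_\tau(\lambda-1)=0$ for some $\lambda>16$. This is impossible, because (9) holds with $a_\tau$ in place of $a$ by linearity.

*The bound $\zeta_n>2n$.* The Hermite polynomial $\psi_{2m+1}$ has $m$ positive zeros. If $m\ge10$, Sturm comparison puts the smallest below $\pi(2m+11/8)^{-1/2}<b$. By the oscillation theorem, $\lambda_m>2m+1$. Hence $\zeta_n>\lambda_{n-1}+1>2n$ for $n\ge11$.

By Lemma 1(b), $a$ alternates in sign at $16,18,20,22$. So $\zeta_8,\zeta_9,\zeta_{10}$ lie in the three intervals between these points. This completes the proof of Theorem 2. ∎

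## 5. Inverse-variance distribution

By Theorem 2, Hadamard's factorization theorem and $A_\beta(0)=1$,

$$A_\beta(z)=e^{cz}\prod_n\Big(1+\frac z{\zeta_n}\Big)e^{-z/\zeta_n}\tag{13}$$

for a real constant $c$.

**Lemma 5.** *Let $E$ and $\widetilde E$ be continuous gap probabilities whose moment functions have the form (13). Suppose their zeros satisfy $0<\zeta_n\le\widetilde\zeta_n\le\infty$ and $\sum\zeta_n^{-2}<\infty$. Then $\widetilde E(s)=\langle E(Rs)\rangle$ for a positive random variable $R$.*

*Proof.* The ratio $(1+z/\widetilde\zeta_n)/(1+z/\zeta_n)$ is the Laplace transform of a variable that vanishes with probability $\zeta_n/\widetilde\zeta_n$ and is otherwise exponential with rate $\zeta_n$.

Take these variables independent and centre them. Their variances are summable, so their sum converges. Its Laplace transform at $z>0$ is the corresponding infinite product, since convergence of the product at $2z$ gives uniform integrability.

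Add a constant to the sum and call the result $\log R$. For the appropriate constant, $\langle R^{-z}\rangle=\widetilde A(z)/A(z)$. The two sides of the asserted identity then have the same Mellin transform. ∎

*5.1. One chaotic component*

*Proof of Theorem 1.* Equation (13) gives

$$\phi(z)=\frac{zA_\beta(z+1)}{A_\beta(z)}=A_\beta(1)\,z\prod_n\frac{1+z/(\zeta_n+1)}{1+z/\zeta_n}.$$

The zeros and poles interlace, because $\zeta_n<\zeta_n+1\le\zeta_{n+1}$. Each partial product therefore has the form $\alpha_0z+\sum\alpha_nz/(z+\zeta_n)$ with non-negative coefficients.

It follows that $\phi$ is a Bernstein function [16] with $\phi(0)=0$:

$$\phi(z)=\alpha z+\int_0^\infty(1-e^{-zy})\,\Pi(dy),\qquad\alpha\ge0,\quad\Pi\ge0.$$

So $\phi$ is the Laplace exponent of a subordinator $\xi$. Next,

$$\alpha sE_\beta'(s)+\int_0^\infty\big[E_\beta(se^y)-E_\beta(s)\big]\,\Pi(dy)=-sE_\beta(s).\tag{14}$$

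Indeed, both sides are continuous and non-positive. By Tonelli's theorem their Mellin transforms are $-\phi(z)M_\beta(z)$ and $-M_\beta(z+1)$, which agree.

The left side of (14) is the generator of $se^{\xi(t)}$ applied to $E_\beta$. Hence

$$E_\beta\big(se^{\xi(t)}\big)\exp\Big(s\int_0^te^{\xi(u)}du\Big)$$

is a local martingale. Stop it at the time $T$ when the integral reaches $r$. Then $T\le r$, and the stopped process is bounded by $e^{rs}$. Optional stopping gives

$$\big\langle E_\beta(se^{\xi(T)})\big\rangle=e^{-rs}E_\beta(s).$$

Take $r=\rho/(1-\rho)$ and replace $s$ by $(1-\rho)s$. This proves (1) and (2) for $\rho<1$. The endpoint $\rho=1$ follows from Lemma 5 with $\widetilde E=e^{-s}$, whose moment function is 1.

The Mellin transform of (1) determines $\langle R^{-z}\rangle$ for all $z>0$, which proves uniqueness. Differentiating (1) at $0+$, by convexity and monotone convergence, gives $\langle R\rangle=1$.

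Finally, $p_\beta$ is bounded and vanishes at zero. If $\langle R^2\rangle$ were finite, the left side of (1) would have second derivative zero at the origin. The right side has second derivative $\rho(2-\rho)$ there, so $\langle R^2\rangle=\infty$ when $\rho>0$. ∎

*5.2. Several chaotic components*

*Proof of Theorem 3.* The moment function of $\mathrm{erfc}(s)$ is $2^{-z}/\Gamma(1+z/2)$, with zeros $-2n$. By Theorem 2, these lie between the unitary and the orthogonal zeros. Lemma 5 shows that erfc is a scale mixture of $E_2$. It also shows that $E_1$ and $e^{-s}$ are scale mixtures of erfc.

It remains to see that scale mixtures of erfc are closed under products. For such a mixture $E$, both $E$ and $-E'$ are completely monotone functions of $s^2$. By the product rule, minus the derivative of a product of such mixtures is also completely monotone in $s^2$. It is therefore a mixture of Gaussians. Integrating from $s$ to infinity expresses the product as a mixture of dilates of erfc, of total mass one.

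The mean of $R$ follows by differentiation at zero, as before. ∎

## 6. Summary and Conclusion

For orthogonal and unitary symmetry, the superstatistical ensemble at infinite matrix size reproduces the Berry–Robnik spacing law with one chaotic component, for every regular fraction. One subordinator, determined by the Gaudin–Mehta law, generates the required parameter distributions along the transition.

The result also identifies what was missing in [4]. For every positive regular fraction, the unique parameter distribution has $\langle\eta\rangle=\infty$. It thus lies outside the families used there, and the effective non-extensivity $\langle\eta^2\rangle/\langle\eta\rangle^2$ is undefined for it.

The agreement does not extend to the whole level sequence, since a random dilation leaves all ratios of spacings unchanged. It shows that the spacing distribution alone cannot distinguish a Berry–Robnik spectrum from a purely chaotic one whose density varies between samples. By Theorem 3, an orthogonal spacing law can even arise in this way from unitary spectra.

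We have not treated the symplectic class. For several chaotic components, we have proved the representation only for orthogonal components by means of the unitary ensemble.
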